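# The Cross-Entropy Method Solves Random Knapsack-Type Problems Exactly in Polynomial Time

Claude

*Autonomous unpublished manuscript*

In the cross-entropy method, each node of a distributed system samples its own status and adjusts a single probability in response to a system-wide optimization index. Simulations suggest that this can produce exactly optimal solutions of random knapsack problems. This article proves it for the classical elite form of the method. We consider $N$ nodes with two statuses each. Every node has a profit and a fixed number $d$ of weights, drawn independently across nodes from a positive Lipschitz density on the unit cube. The index is the average profit minus a convex nondecreasing cost of the average weights, where the cost is neither negligible nor prohibitive. Let the elite fraction be $N^{-A}$ for any fixed $A>d$, and let the sample size be a sufficiently large polynomial. Then, with high probability, an exact optimum is sampled within $O(\sqrt{N/\log N})$ rounds. The result covers the random $d$-dimensional 0-1 knapsack problem, for which this number of rounds is tight. The nodes use only the ranking of the samples, which may be computed approximately by gossip.

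Categories and Subject Descriptors: C.2.4 [**Computer-Communication Networks**]: Distributed Systems; G.1.6 [**Numerical Analysis**]: Optimization

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Self-organization, cross-entropy method, knapsack problem, average-case analysis

## 1. INTRODUCTION

Many design goals of peer-to-peer (P2P) systems can be written as an optimization index ($OI$) that depends on a few system-wide averages. Chen, Sarrafzadeh, Low, and Zhang [2010] proposed maximizing such an index with a distributed cross-entropy mechanism, CESM. Nodes sample their statuses independently, evaluate the samples by gossip, and move their probabilities toward the better samples.

Their most striking observation was experimental. On random 0-1 knapsack instances, CESM reached the exact optimum, while a genetic algorithm did not. Their analysis does not explain this. It concerns a class of "unimodal" problems that they do not claim contains the knapsack problem, and it replaces a ratio of sample sums by a ratio of expectations.

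The observation is surprising. Which nodes belong to an optimal knapsack depends on delicate cancellations among many weights, and independent sampling cannot represent such dependencies. Moreover, a probability that reaches 0 or 1 stays there, so one premature decision loses the optimum forever. This article shows that the method can avoid every such mistake. The contributions are as follows.

—For the random two-status model of Section 3, the cross-entropy method with elite fraction $N^{-A}$, $A>d$, and a large polynomial sample size finds an exact optimum in $O(\sqrt{N/\log N})$ rounds (Theorem 1). It needs no smoothing, probability margins, repair step, or restart. For typical data the guarantee holds for all admissible convex costs at once, however steep, and it tolerates inverse-polynomial gossip errors.

—The theorem applies to random knapsack problems with any fixed number of constraints (Corollary 2), including the distribution and index tested by Chen et al. For polynomial sample sizes the number of rounds is tight (Proposition 1).

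We analyze elite weights, not the fixed-temperature Boltzmann weights of CESM. The result is asymptotic, and its polynomial is far larger than the sample sizes used in practice.

Section 2 reviews related work. Section 3 defines the problem. Section 4 presents the mechanism and the main theorem, and Section 5 treats knapsack problems. Section 6 concludes. The main proof is in Appendix II.

## 2. RELATED WORK

The cross-entropy method is due to Rubinstein; see Rubinstein and Kroese [2004]. On binary vectors and without smoothing, its elite form is the univariate marginal distribution algorithm of Mühlenbein and Paaß [1996]. General convergence theorems, such as those of Costa et al. [2007], rely on slow smoothing and give no polynomial bound. Polynomial bounds are known for structured benchmarks such as OneMax and LeadingOnes [Dang et al. 2019; Witt 2019], and for special traveling salesman instances [Wu et al. 2017]. We know of no earlier proof that the method exactly solves a standard, unplanted random model of an NP-hard problem in polynomial time.

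Random knapsack problems are well understood for algorithms that read the coefficients. Lueker [1982] proved an integrality gap of $O(\log^2N/N)$, and Goldberg and Marchetti-Spaccamela [1984] derived an exact algorithm. Dyer and Frieze [1989] extended both results to a fixed number of constraints. Beier and Vöcking [2004] obtained expected polynomial time for one constraint.

The closest result in spirit is that of Dey, Dubey, and Molinaro [2021], who showed that standard branch-and-bound solves random packing programs in polynomial time. Borst et al. [2021] treated Gaussian data. We borrow the reduced-cost description of solutions from this literature. Those algorithms obtain reduced costs by linear programming. Here reduced costs occur only in the analysis, and the task is to show that a process driven by rankings discovers them.

Several other tools are classical. Conditioning on a convex set is studied through its dominating point, or information projection [Ney 1983; Csiszár 1984]. Barvinok and Hartigan [2010] combine such tilting with local limit estimates to count integer points. Our relative-entropy potential is the usual one for mirror descent [Nemirovski and Yudin 1983]. Ollivier et al. [2017] interpret cross-entropy updates as natural-gradient steps. The new part is to control the accumulated error of the actual updates until only $O(\log N)$ nodes remain undecided.

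## 3. P2P ENVIRONMENT AND AN ALLOCATION PROBLEM

There are $N$ nodes. A *status configuration* is a vector $x\in\{0,1\}^N$. Node $i$ has a profit $\pi_i\in[0,1]$ and a weight vector $w_i\in[0,1]^d$, where $d\ge1$ is fixed. The pairs $(\pi_i,w_i)$ are independent, with a common density $\vartheta$ that is Lipschitz and strictly positive on $[0,1]^{d+1}$. The profit and weights of one node may be correlated. Let $\mu=\mathbb Ew_1$, and define

$$\bar\pi(x)=\frac1N\sum_i\pi_ix_i,\qquad \bar w(x)=\frac1N\sum_iw_ix_i,\qquad OI(x)=F(\bar\pi,\bar w)=\bar\pi-f(\bar w).\tag{1}$$

Fix $\beta\in(0,1)$. A cost $f:\mathbb R^d\to\mathbb R$ is *admissible* if it is convex, nondecreasing in each coordinate, and satisfies

$$f(0)=0,\qquad f(\beta\mathbf 1)\le1,\qquad f(\mu-\beta\mathbf 1)\ge\beta.\tag{2}$$

Thus a small load is affordable and a nearly full load is not free. No smoothness or bound on the slope is assumed, and $f$ may depend on $N$ and on the data.

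Gossip gives each node only estimates of the averages [Kempe et al. 2003]. Call a ranking of configurations *$\varepsilon$-accurate* if it places $x$ ahead of $x'$ whenever

$$F(\bar\pi(x)-\varepsilon,\ \bar w(x)+\varepsilon\mathbf 1)>F(\bar\pi(x')+\varepsilon,\ \bar w(x')-\varepsilon\mathbf 1).$$

Sorting by $F$, with each average known to within $\varepsilon$, gives such a ranking. Different nodes may use different rankings.

## 4. A CROSS-ENTROPY MECHANISM WITH ELITE SAMPLES

The mechanism has two parameters, the sample size $T$ and the elite fraction $\rho$. It is shown in Figure 1.

> **Initialization:** Every node $i$ sets $\theta_i=1/2$.
>
> **In each sampling round:**
>
> (1) Node $i$ draws $T$ independent statuses, each equal to 1 with probability $\theta_i$. Together, the nodes' draws form $T$ configurations.
>
> (2) Node $i$ ranks these configurations and selects the best $\lceil\rho T\rceil$.
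>
> (3) Node $i$ sets $\theta_i$ to the fraction of the selected configurations in which its own status is 1.

Fig. 1. The cross-entropy method with elite samples.

### 4.1 Effectiveness of the Mechanism

**THEOREM 1.** *Fix $d$, $\vartheta$, $\beta$, and $A>d$. There are constants $k$ and $C$ such that, for all large $N$, the data have the following property with probability at least $1-1/N$.*

*Let $f$ be any admissible cost. Run the mechanism with $\rho=N^{-A}$, $T\ge N^k$, and $N^{-k}$-accurate rankings. Then, with probability at least $1-1/N$, an exact maximizer of $OI$ is sampled within $C\sqrt{N/\log N}$ rounds.*

The proof is in Appendix II. If $OI$ is evaluated exactly, each node can store its status in the earliest best sample, and the stored statuses then form an optimum.

Suppose the overlay supports a symmetric doubly stochastic averaging matrix whose nontrivial eigenvalues are bounded in modulus by a constant less than 1. Then $O(\log N)$ exchanges between neighbors compute an average to within $N^{-k}$. This gives the following consequence.

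**COROLLARY 1.** *On such an overlay, and under the assumptions of Theorem 1, an optimum is sampled after $O(T\sqrt{N\log N})$ communication rounds with probability at least $1-2/N$.*

The number of sampling rounds has a matching lower bound.

**PROPOSITION 1.** *Fix $k$. Suppose $T\le N^k$ and all nodes use the same ranking. There is $c>0$ such that any given configuration is sampled in the first $c\sqrt{N/\log N}$ rounds with probability $O(1/N)$.*

PROOF. Let $D_t$ be the expected Hamming distance to that configuration under the distribution of round $t$. Then $D_0=N/2$. By Hoeffding's inequality, with probability $1-O(1/N)$, every sample of every round $t<N$ has distance at least $D_t-\sqrt{(k+2)N\log N}$. Since $D_{t+1}$ is the average distance of the selected samples, it obeys the same bound. □

### 4.2 Outline of the Analysis

The continuous relaxation of (1) assigns a price vector $r$ to the resources and a reduced cost $\ell_i=|\pi_i-\langle r,w_i\rangle|$ to node $i$. We show that the log-odds of node $i$ contradicting these prices stay close to

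$$-\tau\ell_i\pm\langle u,w_i\rangle .$$

Here $\tau$ is an increasing inverse temperature that the mechanism creates by itself, and $u$ measures the error in its implicit prices. About $K=N/\tau$ nodes are still undecided.

One round distorts this form by $O(1/K)$ for an undecided node, while $\tau$ doubles in $O(\sqrt{K/\log N})$ rounds. The distortions are therefore summable. A potential argument keeps $u$ bounded, so no node freezes in a wrong status. When $K$ has fallen to order $\log N$, the optimum has probability $N^{-O(1)}$ and is sampled.

## 5. DISTRIBUTED 0-1 KNAPSACK PROBLEM

Fix capacities $W_1,\dots,W_d>0$, with $W_j<\mu_j$ for at least one $j$. The problem is to maximize $\bar\pi(x)$ subject to $\bar w_j(x)\le W_j$ for all $j$. Rank configurations first by their total violation $\sum_j(\bar w_j-W_j)^+$, smaller being better, and then by profit.

**COROLLARY 2.** *For every fixed $A>d$ there is $k$ with the following property. Suppose $\rho=N^{-A}$, $T\ge N^k$, and the averages are known to within $N^{-k}$. Then, for large $N$, the mechanism samples the optimal knapsack solution within $O(\sqrt{N/\log N})$ rounds with probability at least $1-2/N$.*

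PROOF. The costs $f_M(z)=M\sum_j(z_j-W_j)^+$, $M\ge1$, are all admissible with one value of $\beta$. Put $\varepsilon=N^{-k}$. After seeing the data, choose $M$ so large that $F$ agrees with the stated order on the finitely many points

$$(\bar\pi(x)+s\varepsilon,\ \bar w(x)-s\varepsilon\mathbf 1),\qquad x\in\{0,1\}^N,\quad s\in\{-1,0,1\}.$$

The stated order is monotone in profit and weights, so the nodes' rankings are $\varepsilon$-accurate for $f_M$. The maximizers of $OI$ are the optimal knapsack solutions, and almost surely there is only one. Apply Theorem 1. □

For $d=1$, the index in Equation (18) of Chen et al. [2010] almost surely induces this same order. After rescaling, their instances have uniform $\vartheta$ and $W_1=1/30$. Every fixed exponent $A>1$ therefore suffices for their instance family.

## 6. CONCLUSION

For random two-status allocation problems with a fixed number of resources and an admissible convex cost, independent sampling guided by rankings reaches an exact optimum in polynomial time. The proof uses an elite fraction below $N^{-d}$ and a large polynomial sample. It does not show that so small an elite fraction is necessary. That question remains open, as does the behavior of Boltzmann weights at a fixed temperature.

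## APPENDIX I

Table I. Notation Index

| Notation | Description |
|---|---|
| $r$ | Price vector of the continuous relaxation |
| $a_i=(\ell_i,b_i)$ | Reduced cost and signed weight of node $i$ |
| $\xi_i,\ q_i,\ h_i$ | Indicator, probability, and log-odds that node $i$ contradicts the prices |
| $J$ | Loss relative to the relaxation, multiplied by $N$ |
| $\tau,\ u$ | Inverse temperature and price error |
| $\bar\tau,\ K,\ \chi_i$ | $\max(1,\tau)$, $N/\bar\tau$, and $\bar\tau\ell_i$ |
| $\Delta,\ E$ | The $\rho$-quantile of $J$, and the set $\{J\le\Delta\}$ |
| $S,\ \sigma$ | $S(h)=\log(1+e^h)$ and $\sigma=S'$ |
| $\Phi$ | The sum of $S(h_i)$ over live nodes |

## APPENDIX II

This appendix proves Theorem 1. Put

$$P=A+10,\qquad \varepsilon_0=N^{-5P},\qquad R=5P+2,\qquad \delta=N^{-R}.$$

Constants are chosen in the following order. The constant $C_*$ of Lemma 2 depends only on $d,\vartheta,\beta$. We then set

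$$U=\big(C_*(e^{4C_*+1}+1)\big)^{1/2}.$$

Generic positive constants $c,C$, including those in $O(\cdot)$, may depend on $d,\vartheta,\beta,A,U$ only. Next a large constant $B$ is chosen, then $k$, and finally $N$ is taken large. In particular, $c$ and $C$ do not depend on $B$ or $f$.

### II.1 Properties of the Data

Choose $r_0\in(0,\beta)$ with $\Pr(\pi_1<r_0)\le\beta/2$, and let

$$\mathcal R=\{r\ge0:\ r_0\le|r|_1\le2/\beta\}.$$

For $r\in\mathcal R$ and a node $(\pi,w)$, put $\tilde\ell=\pi-\langle r,w\rangle$ and $\ell=|\tilde\ell|$. Put $b=-w$ if $\tilde\ell>0$, and $b=w$ otherwise. Uniformly in $r$, the density of $(\tilde\ell,w)$ is bounded above everywhere and bounded below on the box

$$[-\beta r_0/8,\ \beta r_0/8]\times Q,\qquad Q=[\beta/8,\beta/4]^d.\tag{3}$$

**LEMMA 1.** *With probability at least $1-1/N$, the data satisfy the following.*

*(a) Every intersection $\Omega$ of at most three half-spaces contains $N\Pr(\Omega)+O\big(\sqrt{N\Pr(\Omega)\log N}+\log N\big)$ data points.*

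*(b) For all $r\in\mathcal R$, $1\le\tau\le N/(B\log N)$, and $|\omega|\le N^{R+1}$,*

$$\sum_{i:\ \tau\ell_i\le1}\big(1-\cos\langle\omega,(\tau\ell_i,b_i)\rangle\big)\ge c\,\frac N\tau\min(1,|\omega|^2).$$

*(c) Any $d+1$ data points are linearly independent, and $\frac1N\sum_{i:\pi_i\ge r_0}w_i\ge\mu-\beta\mathbf 1$.*

PROOF. For (a), use the Vapnik–Chervonenkis relative deviation inequality [Boucheron et al. 2005, Theorem 5.1]. For a class of sets of bounded VC dimension, it states that, with probability $1-N^{-2}$, the true and empirical measures $p,\hat p$ of every set satisfy $|p-\hat p|\le C\sqrt{\max(p,\hat p)\log N/N}$. Part (c) follows from absolute continuity and Hoeffding's inequality.

For (b), note that $(\tau\ell,b)=\pm(-\tau\tilde\ell,w)$. Write $\omega=sv$ with $|v|=1$, and consider

$$(1-\tau\ell)^+\,\frac{1-\cos\big(s\langle v,(-\tau\tilde\ell,w)\rangle\big)}{\min(1,s^2)},$$

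extended continuously to $s=0$. This function lies in $[0,C]$ and is $N^{O(1)}$-Lipschitz in $(r,\tau,s,v)$. The characteristic function of the uniform distribution on a fixed box has modulus at most $1-c\min(1,s^2)$. By (3), our function therefore has expectation at least $c/\tau$.

By Chernoff's inequality, its sum over the data is less than half its mean with probability at most $e^{-cN/\tau}\le N^{-cB}$. A union bound over a parameter net of size $N^{O(1)}$ proves (b) for large $B$. □

From now on the data are fixed and satisfy Lemma 1. For $r\in\mathcal R$, $\tau\ge0$, and $u\in\mathbb R^d$, write $\bar\tau=\max(1,\tau)$ and define

$$\bar\Phi(\tau,u)=\mathbb E\,S(-\tau\ell+\langle u,b\rangle),\qquad \bar L(\tau,u)=\mathbb E\,\ell\,\sigma(-\tau\ell+\langle u,b\rangle).$$

These expectations are over a fresh node, with $r$ held fixed.

**LEMMA 2.** *There is $C_*$, depending only on $d,\vartheta,\beta$, such that $\bar\Phi\le1$ implies*

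$$(1+|u|)^2\le C_*\bar\tau\bar\Phi,\qquad\text{and, if }\tau\ge1,\qquad \tau\bar L\ge(1-C_*\tau^{-1/2})\bar\Phi .$$

PROOF. In this proof constants depend only on $d,\vartheta,\beta$. On a subset of $Q$ of volume at least $c$, we have $v:=|\langle u,w\rangle|\ge c|u|$. For one of the two signs of $\tilde\ell$, we have $\langle u,b\rangle=v$. If also $\ell\le(1+v/2)/\bar\tau$, the integrand of $\bar\Phi$ is at least $S(v/2-1)\ge c(1+v)$. By (3),

$$\bar\Phi\ge c(1+|u|)\min\big(1,(1+|u|)/\bar\tau\big).$$

This gives the first claim if $1+|u|\le\bar\tau$. Otherwise it gives $\bar\Phi\ge c$ and $1+|u|\le C$, and the claim again follows.

For the second claim, fix $w$ and let $H=S(-\tau\ell+\langle u,b\rangle)$. The function $\tilde\ell H$ is Lipschitz in $\pi$, even across $\tilde\ell=0$. Integration by parts gives

$$\bar\Phi-\tau\bar L=\iint\partial_\pi(\tilde\ell H)\,\vartheta=\int\big[\tilde\ell H\vartheta\big]_{\pi=0}^{\pi=1}dw-\iint\tilde\ell H\,\partial_\pi\vartheta .$$

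Now $|\tilde\ell H|\le|\tilde\ell|\,S(-\tau|\tilde\ell|+\sqrt d\,|u|)$, whose integral over $\tilde\ell\in\mathbb R$ is at most $C(1+|u|)^3/\tau^2$. This bounds the last term. It also bounds the boundary terms, on integrating first over a coordinate $w_j$ with $r_j\ge r_0/d$. Finally, the first claim and $\bar\Phi\le1$ give $(1+|u|)^3/\tau^2\le C\bar\Phi/\sqrt\tau$. □

### II.2 Reduced-Cost Coordinates

Fix an admissible $f$. Let $x^\circ$ maximize $OI$ over $[0,1]^N$, and put $w^\circ=\bar w(x^\circ)$. The optimality conditions give $r\in\partial f(w^\circ)$, with $r\ge0$, such that $x_i^\circ=1$ when $\tilde\ell_i>0$ and $x_i^\circ=0$ when $\tilde\ell_i<0$.

We have $r\in\mathcal R$. Indeed, $\langle r,w^\circ\rangle\le\bar\pi(x^\circ)\le1$ and $1\ge f(\beta\mathbf 1)\ge\langle r,\beta\mathbf 1-w^\circ\rangle$, so $|r|_1\le2/\beta$. If $|r|_1<r_0$, Lemma 1(c) would give $w^\circ\ge\mu-\beta\mathbf 1$. Then $\beta\le f(w^\circ)\le\langle r,w^\circ\rangle<r_0$, a contradiction.

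Let $x^r_i=\mathbb 1[\tilde\ell_i>0]$, $\xi_i=\mathbb 1[x_i\ne x_i^r]$, and $a_i=(\ell_i,b_i)$. Represent $x$ by

$$y(x)=(L(x),z(x))=\sum_i\xi_ia_i\in\mathbb R^{d+1}.$$

Put $z^\circ=\sum_i(x_i^\circ-x_i^r)w_i$. At most $d$ nodes have $\ell_i=0$, so $|z^\circ|\le C$. Direct substitution gives $N(OI(x^\circ)-OI(x))=J(y(x))$, where

$$J(L,z)=L+Nf\Big(w^\circ+\frac{z-z^\circ}N\Big)-Nf(w^\circ)-\langle r,z-z^\circ\rangle .$$

We use three properties of $J$. Here $e_0$ is the unit vector in the $L$ direction.

- **(J1)** $J$ is convex, $J(L,z)\ge L$, $J(0,z^\circ)=0$, and $J(y+se_0)=J(y)+s$.
- **(J2)** $J(y+v)\le J(y)$ for $v$ in the cone $\mathcal K=\{(L,z):z\le0,\ L\le\langle r,z\rangle\}$. This holds because $f$ is nondecreasing.
- **(J3)** $J\le C_1N$ on the ball of radius $\beta N$ about $y(0)$, and $|y(0)|\le C_1N$, for a constant $C_1$. This holds because the argument of $f$ is at most $\beta\mathbf 1$ on that ball.

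### II.3 Regular States and Convex Conditioning

Let $q_i$ be the current probability that $\xi_i=1$, and let $h_i=\log(q_i/(1-q_i))$. A *state* consists of these probabilities together with parameters $\tau\ge0$ and $u\in\mathbb R^d$, which are used only in the analysis. Put $K=N/\bar\tau$ and $\chi_i=\bar\tau\ell_i$. Call node $i$ *live* if $\chi_i\le2P\log N$, and let $\Phi=\sum_{\rm live}S(h_i)$.

A state is *regular* if:

- $|u|\le U$;
- every live node has $h_i=-\tau\ell_i+\langle u,b_i\rangle+e_i$ with $|e_i|\le(1+\chi_i)/10$;
- every other node has $q_i\le N^{-P}$.

The initial state, with $\tau=0$ and $u=0$, is regular, and all its nodes are live.

Suppose $K\ge\log N$. By Lemma 1(a), at most $CK(1+s)$ nodes have $\chi_i\le s$. Hence

$$\sum_i(1+\chi_i)^3e^{-\chi_i/2}\le CK.\tag{4}$$

In a regular state, live nodes satisfy $|h_i+\chi_i|\le C+\chi_i/10$. In particular, $\Phi\le CK$.

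Define the scaling $\Lambda(L,z)=(\bar\tau L,z)/\sqrt K$, and put $\alpha_i=\Lambda a_i$. Then $|\alpha_i|\le C(1+\chi_i)/\sqrt K$. With $Z$ an independent standard Gaussian vector, let

$$Y=\sum_{\rm live}\xi_i\alpha_i+\delta Z .$$

**LEMMA 3.** *Let the state be regular with $K\ge B\log N$. Let $D\subset\mathbb R^{d+1}$ be closed and convex, and put $\psi(a)=\Pr(Y+a\in D)$.*

*(a) For $0<s\le1$, $\Pr(\operatorname{dist}(Y,\partial D)\le s)\le Cs$.*

*Suppose now that $\psi(0)\ge N^{-A-2}$. Put $\hat g=\nabla\log\psi(0)$ and $\bar y=\mathbb E[Y\mid Y\in D]$.*

*(b) $|\hat g|\le C\sqrt{\log N}$ and $\|\nabla^2\log\psi(0)\|\le C$.*

*(c) $\langle\hat g,y-\bar y\rangle\ge-C\sqrt{\log N}$ for every $y\in D$.*

*(d) If also $\psi(0)\le2N^{-A}$ and $D+\Lambda\mathcal K\subset D$, then $|\hat g|\ge c\sqrt{\log N}$. Moreover, some $\eta$ with $|\eta|\le C\sqrt{\log N}$ satisfies $\langle\eta,\bar y\rangle-\log\mathbb Ee^{\langle\eta,Y\rangle}\ge c\log N$.*

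*All four statements remain true if one node is omitted from $Y$.*

PROOF. *Density estimates.* Let $\kappa(\eta)=\log\mathbb Ee^{\langle\eta,Y\rangle}$ and let $p$ be the density of $Y$. The tilted density $p_\eta(y)=p(y)e^{\langle\eta,y\rangle-\kappa(\eta)}$ has mean $m_\eta=\nabla\kappa(\eta)$.

For a small constant $c_0$ and $|\eta|\le2c_0\sqrt K$, tilting changes $h_i$ by at most $(1+\chi_i)/10$. By (4), the tilted covariance is at most $C$, and the centered third absolute moments of the terms $\xi_i\alpha_i$ sum to $O(K^{-1/2})$.

Nodes with $\chi_i\le1$ have tilted probabilities bounded away from 0 and 1. Apply Lemma 1(b) and the inequality

$$|1-q+qe^{\mathrm is}|\le e^{-q(1-q)(1-\cos s)}.$$

The tilted characteristic function then has modulus at most $e^{-c\min(|\omega|^2,K)}$ for $|\omega|\le N^{R+1}$. Omitting one node only changes $c$. Letting $\omega\to0$ bounds the covariance from below, so the eigenvalues of $\nabla^2\kappa(\eta)$ lie in $[c,C]$.

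For every $\omega$, the modulus is also at most $e^{-\delta^2|\omega|^2/2}$. For large $B$, its integral against $1+|\omega|^2$ over $|\omega|\ge\sqrt K$ is therefore $o(1)$. Fourier inversion bounds $p_\eta$ and its first two derivatives by $C$. Together with Lyapunov's central limit theorem, it also gives

$$p_\eta(m_\eta)=\det(2\pi\nabla^2\kappa(\eta))^{-1/2}+o(1)\ge c.$$

For a unit vector $v$, we have $p_\eta(y)=p_{\eta+v}(y)e^{\kappa(\eta+v)-\kappa(\eta)-\langle v,y\rangle}$. Differentiate this identity, and then choose $v$ in the direction of $y-m_\eta$. For $|\eta|\le c_0\sqrt K$ we obtain

$$|\nabla^jp_\eta(y)|\le Ce^{-|y-m_\eta|}\quad(j=0,1,2),\qquad p_\eta(y)\ge c\quad\text{if }|y-m_\eta|\le c.\tag{5}$$

Within a ball of radius $n\ge1$, the $s$-neighborhood of a convex boundary has volume at most $Csn^d$. Thus (5), with $\eta=0$, proves (a).

*The dominating point.* Let $I$ be the Legendre transform of $\kappa$. Because of the Gaussian term, $I$ is finite, differentiable, and coercive. Let $m$ minimize $I$ on $D$, and put $\eta=\nabla I(m)$. Then $m=m_\eta$, and $\langle\eta,y-m\rangle\ge0$ on $D$. With $G(y)=\mathbb 1_D(y)e^{-\langle\eta,y-m\rangle}\le1$, we have

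$$\psi(a)=e^{\langle\eta,a\rangle-I(m)}\int G(y)\,p_\eta(y-a)\,dy.\tag{6}$$

Hence $I(m)\le(A+2)\log N$. On the other hand,

$$I(m)=\int_0^1s\,\langle\eta,\nabla^2\kappa(s\eta)\eta\rangle\,ds\ge c\min(|\eta|^2,K).$$

For large $B$ it follows that $|\eta|\le C\sqrt{\log N}\le c_0\sqrt K$. So (5) applies, and also $I(m)\le C|\eta|^2$.

The function $G$ is nonincreasing along every ray from $m$. Polar coordinates and (5) therefore give

$$\int G(y)(1+|y-m|)e^{-|y-m|}dy\le C\int_{|y-m|\le c}G\le C\int Gp_\eta.\tag{7}$$

Equations (5)–(7) yield

$$|\hat g-\eta|\le C,\qquad\|\nabla^2\log\psi(0)\|\le C,\qquad|\bar y-m|\le C.\tag{8}$$

This proves (b).

*Proof of (c).* Let $y\in D$ and $s\ge0$. By convexity, $y+(1+s)(D-y)$ contains $D$. Its probability is $(1+s)^{d+1}\int_Dp(v+s(v-y))\,dv$, so this expression has a nonnegative derivative at $s=0$. Since $\int_D\nabla p=-\psi(0)\hat g$, this says

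$$\psi(0)\langle\hat g,y-m\rangle\ge-\int_D\big((d+1)p(v)+\langle v-m,\nabla p(v)\rangle\big)\,dv.$$

On $D$ we have $|\nabla p|\le e^{-I(m)}G\,(|\nabla p_\eta|+|\eta|p_\eta)$. By (5)–(7), the right side is at least $-C(1+|\eta|)\psi(0)$. Now use (8).

*Proof of (d).* With $s=c/\sqrt{\log N}$, the cone $\Lambda\mathcal K$ contains a box $[-s,-s/2]\times[-cs/\bar\tau,0]^d$. On its translate by $m$, both $G$ and $p_\eta$ are at least $c$. Since $\bar\tau\le N$, Equation (6) gives

$$I(m)\ge(A-d)\log N-O(\log\log N)\ge c\log N.$$

This is where $A>d$ is needed. It follows that $|\eta|\ge c\sqrt{\log N}$, and (8) gives the same bound for $\hat g$. Finally, $\bar y\in D$, so $\langle\eta,\bar y\rangle-\kappa(\eta)\ge I(m)$. □

### II.4 One Sampling Round

Let $X=y(x)$ for a sample $x$ from the current distribution. Let $\Delta\ge0$ be the least number with $\Pr(J(X)\le\Delta)\ge\rho$, and put $E=\{J\le\Delta\}$. Primes refer to the next state.

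**LEMMA 4.** *Let the state be regular with $K\ge B\log N$. There are $\tau'\ge\tau$ and $u'$ such that, writing $g=(\tau-\tau',u'-u)$, the following hold with probability at least $1-N^{-3}$.*

*(a) $c\sqrt{\log N/K}\le(\tau'-\tau)/\bar\tau+|u'-u|\le C\sqrt{\log N/K}$.*

*(b) For live $i$, $|h_i'-h_i-\langle g,a_i\rangle|\le C(1+\chi_i)^2/K$.*

*(c) For all other $i$, $q_i'\le q_i\,e^{\langle u'-u,b_i\rangle+C/K}+N^{-3P}$.*

*(d) The point $\sum_iq_i'a_i$ is within distance $N^{-3}$ of $E$.*

*(e) For every $y\in E$, both $\Phi'-\Phi$ and $\langle g,\sum_iq_ia_i\rangle$ are at most $\langle g,y\rangle-c\log N$.*

PROOF. *Sampling and ranking errors.* Call a sample *unclear* if $\Lambda X$ is within $N\delta$ of $\partial(\Lambda E)$. Condition on the nodes that are not live, and apply Lemma 3(a) with $s=2N\delta$. The probability of an unclear sample is at most $CN\delta+\Pr(|Z|>N)\le\varepsilon_0$. Points with $J=\Delta$ lie on $\partial E$, so $\rho\le\Pr(X\in E)\le\rho+\varepsilon_0$.

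Take $k\ge10P+1$. An error of $N^{-k}$ in the averages moves $\Lambda X$ by at most $CN^{2-k}<N\delta$. Every node therefore ranks the clear samples in $E$ ahead of the clear samples outside $E$. Suppose $n_E$ samples lie in $E$ and $n_0$ are unclear. Then each node's selected set differs from the set of samples in $E$ in at most $|n_E-\lceil\rho T\rceil|+2n_0$ elements.

Apply Hoeffding's inequality to the $O(N)$ relevant frequencies. With probability at least $1-N^{-3}$, for all $i$,

$$\rho q_i'=\Pr(\xi_i=1,X\in E)+O(\varepsilon_0),\qquad\rho(1-q_i')=\Pr(\xi_i=0,X\in E)+O(\varepsilon_0).\tag{9}$$

Assume (9). Since $\mathbb E[X\mid X\in E]\in E$, part (d) follows.

*Definition of $g$.* Apply Lemma 3 to $D=\Lambda E$. Replacing $\Lambda X$ by $Y$ changes the probability of any translate of $D$ by at most $2N^{1-P}$. Indeed, the nodes that are not live contribute at most $N^{1-P}$, and Lemma 3(a) controls the Gaussian term. The same bound holds when one node is omitted. In particular, $\psi(0)=\rho(1+O(N^{-9}))$.

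Define $\tau'$ and $u'$ by $g=\Lambda\hat g$, so that $\langle g,a\rangle=\langle\hat g,\Lambda a\rangle$. By (J1), $\psi$ is nonincreasing in its first coordinate, and hence $\tau'\ge\tau$. Part (a) follows from (J2) and Lemma 3(b),(d). It implies $|g|\le N$.

*Proof of (b).* Let $\psi_i$ be defined like $\psi$ with the live node $i$ omitted. Then

$$\psi(a)=(1-q_i)\psi_i(a)+q_i\psi_i(a+\alpha_i).\tag{10}$$

Thus $\psi_i\ge\rho/2$ at one end of the segment $[0,\alpha_i]$. This segment has length at most $C\sqrt{\log N/B}$. By Lemma 3(b), applied to translates of $D$, we have $|\nabla\log\psi_i|\le C\sqrt{\log N}$ wherever $\psi_i\ge N^{-A-2}$. For large $B$, continuity now shows that $\psi_i\ge N^{-A-1}$ on the whole segment. Hence $\|\nabla^2\log\psi_i\|\le C$ there.

By (10), $\hat g$ is a convex combination of $\nabla\log\psi_i(0)$ and $\nabla\log\psi_i(\alpha_i)$. Therefore

$$\log\psi_i(\alpha_i)-\log\psi_i(0)=\langle\hat g,\alpha_i\rangle+O(|\alpha_i|^2).$$

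Regularity gives $q_i\ge cN^{-2.2P}$ and $1-q_i\ge c$. So (9) becomes

$$q_i'=(1+O(N^{-8}))\frac{q_i\psi_i(\alpha_i)}{\psi(0)},\qquad1-q_i'=(1+O(N^{-8}))\frac{(1-q_i)\psi_i(0)}{\psi(0)}.\tag{11}$$

Taking the logarithm of the ratio proves (b).

*Proof of (c).* By (J1), replacing $a_i$ by $(0,b_i)$ can only increase the probability of landing in $E$. Thus

$$\Pr(\xi_i=1,X\in E)\le q_i\big(\psi(\Lambda(0,b_i))+2N^{1-P}\big).$$

Lemma 3(b) gives $\psi(\Lambda(0,b_i))=\psi(0)e^{\langle u'-u,b_i\rangle+O(1/K)}$. Now apply (9).

*Proof of (e).* All sums in this paragraph are over the currently live nodes. Put $m=\sum q_ia_i$, $m'=\sum q_i'a_i$, and $\Phi''=\sum S(h_i')$. The live set can only shrink, so $\Phi'\le\Phi''$.

For large $B$, parts (a) and (b) give $|h_i'-h_i|\le(1+\chi_i)/10$. By (4), $\sum(q_i+q_i')(1+\chi_i)^2\le CK$. Let $\mathrm{KL}$ be the relative entropy of the new distribution of these nodes with respect to the old one. We have the identity $\Phi''-\Phi=\sum q_i'(h_i'-h_i)-\mathrm{KL}$. Together with (b) and the convexity of $S$, it gives

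$$\langle g,m\rangle-C\le\Phi''-\Phi\le\langle g,m'\rangle+C-\mathrm{KL}.$$

By (11) and $\delta\,|\mathbb E[Z\mid Y\in D]|\le C\delta/\rho$, we have $|\Lambda m'-\bar y|\le1$. Lemma 3(c) then gives $\langle g,m'\rangle\le\langle g,y\rangle+C\sqrt{\log N}$ for $y\in E$. The entropy variational inequality and Lemma 3(d) give

$$\mathrm{KL}\ge\langle\eta,\Lambda m'\rangle-\kappa(\eta)\ge c\log N.$$

Finally, the nodes that are not live contribute only $O(N^{2-P})$ to $\langle g,\sum_iq_ia_i\rangle$. This proves (e). □

### II.5 The Whole Run

Call a round *good* if it starts in a regular state with $K\ge B\log N$ and the conclusions of Lemma 4 hold. Suppose rounds $0,\dots,t-1$ are good. We show that $t\le C\sqrt{N/\log N}$ and that state $t$ is regular.

For large $B$, Lemma 4(a) gives $\tau_{s+1}-\tau_s\le\bar\tau_s/4$ for $s<t$. It also gives $|u_t|\le U+1$ and $K_t\ge(B/2)\log N$.

Put $L_s=\sum_{\rm live}q_{i,s}\ell_i$. By Lemma 4(d) and (J1), $L_{s+1}\le\Delta_s+N^{-3}$. Applying Lemma 4(e) with $y=(\Delta_s,z^\circ)$ yields

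$$\Phi_s-\Phi_{s+1}\ge(\tau_{s+1}-\tau_s)\max(\Delta_s,L_{s+1}).\tag{12}$$

For $s\ge1$, choose $y'\in E_{s-1}$ within $N^{-3}$ of $\sum_iq_{i,s}a_i$. By (J1), the point $y'-(\Delta_{s-1}-\Delta_s)e_0$ lies in $E_s$. The other inequality in Lemma 4(e) gives

$$(\tau_{s+1}-\tau_s)(\Delta_{s-1}-\Delta_s)\ge c\log N.\tag{13}$$

In particular, $\Phi_s$ and $\Delta_s$ are nonincreasing.

**Step 1: The number of rounds.** Suppose $s\le t$ and $\tau_s\ge2$. Let $s'$ be the last index with $\tau_{s'}\le\tau_s/2$. Then $\bar\tau_{s'}\ge\tau_s/4$. Summing (12) from $s'$ to $s-1$ gives $(\tau_s/2)\Delta_{s-1}\le\Phi_{s'}\le CN/\tau_s$. Thus

$$\Delta_{s-1}\le CN/\tau_s^2.\tag{14}$$

By (13) and the Cauchy–Schwarz inequality, any $n$ consecutive good rounds starting at $s\ge1$ satisfy

$$c\,n^2\log N\le(\tau_{s+n}-\tau_s)\,\Delta_{s-1}.\tag{15}$$

Let $n_j$ count the rounds $s<t$ with $2^j\le\bar\tau_s<2^{j+1}$. For $j\ge1$, (14) and (15) give

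$$n_j\le C\sqrt{2^{-j}N/\log N}.\tag{16}$$

For $j=0$, first consider the rounds with $\tau_s<2$ and $\Delta_s\ge C_1N$. They form an initial segment $0,\dots,n-1$. By (J3), we may take $y=y(0)-\beta Ng_s/|g_s|$ in Lemma 4(e). Summing, and using $\sum_{s<n}g_s=(-\tau_n,u_n)$, gives

$$\beta N\sum_{s<n}|g_s|\le\Phi_0+|(\tau_n,u_n)|\,|y(0)|\le CN.$$

Each $|g_s|$ is at least $c\sqrt{\log N/N}$, so $n\le C\sqrt{N/\log N}$. Apart from round $n$, the remaining rounds with $\tau_s<2$ are covered by (15) with $\Delta_{s-1}\le C_1N$. So (16) also holds for $j=0$. Summing over $j$ gives

$$t\le C\sqrt{N/\log N},\qquad\sum_{s<t}\frac1{K_s}\le\frac C{\sqrt{K_t\log N}}.\tag{17}$$

**Step 2: The accumulated errors.** A node that is live at time $t-1$ was live at all earlier times, and it has $\chi_{i,t}\le4P\log N$. For large $B$, Lemma 4(b) and (17) give

$$|e_{i,t}|\le\frac{C(1+\chi_{i,t})^2}{\sqrt{K_t\log N}}\le\frac{C(1+\chi_{i,t})}{\sqrt B}\le\frac{1+\chi_{i,t}}{10}.\tag{18}$$

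The same argument applies at every earlier time. Hence a node has $q_i\le CN^{-1.8P}$ when it first ceases to be live.

From then on, iterate Lemma 4(c). The product of its factors over any interval is at most $C$, because the increments of $u$ telescope and (17) holds. Thus $q_{i,t}\le C(N^{-1.8P}+tN^{-3P})\le N^{-P}$.

**Step 3: The bound on $u_t$.** Put $\gamma_s=\sqrt{\log N/K_s}\le\sqrt{2/B}$. We claim that, for $s\le t$,

$$\Phi_s=N\bar\Phi(\tau_s,u_s)+O(\gamma_sK_s),\qquad\tau_sL_s=N\tau_s\bar L(\tau_s,u_s)+O(\gamma_sK_s).\tag{19}$$

Drop the index $s$. By (4) and (18), deleting the errors $e_i$ changes either sum by $O(\sqrt K)$. Extending the resulting sums to all nodes changes them by $O(1)$. With $h=-\tau\ell+\langle u,b\rangle$, write

$$S(h)=\int\sigma(v)\mathbb 1[h>v]\,dv,\qquad\tau\ell\,\sigma(h)=\int\!\!\int_0^\infty\sigma'(v)\mathbb 1[h>v,\ \tau\ell>v']\,dv'\,dv.$$

Splitting by the sign of $\tilde\ell$ divides each event into two intersections of at most three half-spaces. The events are empty unless $v\le C$ and $v'\le C+|v|$. They have probability at most $C(1+|v|)/\bar\tau$. Integrating the error in Lemma 1(a) gives $O(\sqrt{K\log N})$, which proves (19).

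Since $\Phi_s\le\Phi_0=N\log2$, (19) gives $\bar\Phi(\tau_s,u_s)\le1$ for large $B$. Lemma 2 then gives $N\bar\Phi\ge K_s/C_*$ and, whenever $\tau_s\ge1$,

$$\tau_sL_s\ge(1-\zeta_s)\Phi_s,\qquad\zeta_s=\min\big(1,\ C_*\tau_s^{-1/2}+C\gamma_s\big).\tag{20}$$

Consider $V_s=\Phi_s/K_s$. If $\tau_s<1$, then $V_{s+1}\le\frac54\log2<1$. If $\tau_s\ge1$, put $\nu=(\tau_{s+1}-\tau_s)/\tau_{s+1}$, so that $\nu\le\min(1/4,C\gamma_s)$. By (12) and (20),

$$\frac{V_s}{V_{s+1}}\ge(1-\nu)(1+\nu-\nu\zeta_{s+1})\ge1-\nu(\nu+\zeta_{s+1}).$$

Consequently,

$$\log\frac{V_{s+1}}{V_s}\le(\tau_{s+1}-\tau_s)\Big(2C_*\tau_{s+1}^{-3/2}+C\sqrt{\frac{\log N}N}\,\tau_{s+1}^{-1/2}\Big).$$

Comparing the sum with an integral over $[1,\bar\tau_t]$ gives $\log V_t\le4C_*+C\gamma_t\le4C_*+1$ for large $B$. By Lemma 2 and (19),

$$(1+|u_t|)^2\le C_*(V_t+1)\le U^2.$$

State $t$ is therefore regular, and the induction is complete.

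**Step 4: Sampling the optimum.** By Lemma 4 and (17), with probability at least $1-N^{-2}$ all rounds are good until the first time $t_1$ with $K_{t_1}<B\log N$. In that case $t_1\le C\sqrt{N/\log N}$.

Let $x^*$ maximize $OI$ over $\{0,1\}^N$. Some configuration has loss at most $\Delta_{t_1-1}$. By (J1) and (14),

$$L(x^*)\le J(y(x^*))\le C_2B^2\,\frac{\log^2N}N\tag{21}$$

for a constant $C_2\ge1$. Inequality (21) concerns only the instance. We derived it on an event of positive probability, so it holds regardless of the run.

Put $B'=2C_2B^2\ge2B$, and let $t_0$ be the first time with $K_{t_0}<B'\log N$. Condition on a history of good rounds leading to $t_0$. The state at $t_0$ is regular and has $K\ge(B'/2)\log N$. By (21), the set $\mathcal F=\{i:x_i^*\ne x_i^r\}$ satisfies

$$\sum_{i\in\mathcal F}\chi_i=\bar\tau L(x^*)\le\log N.$$

So every node of $\mathcal F$ is live. At most $CK$ nodes have $\chi_i\le1$, so $|\mathcal F|\le CK+\log N$. A sample $x$ of round $t_0$ therefore satisfies

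$$\log\Pr(x=x^*)=-\Phi+\sum_{i\in\mathcal F}h_i+\sum_{i\text{ not live}}\log(1-q_i)\ge-C_3B'\log N$$

for a constant $C_3$.

Choose $k\ge\max(10P+1,\ C_3B'+1)$. All $T$ samples of round $t_0$ then miss $x^*$ with probability at most $e^{-N}$. By (17), $t_0\le C\sqrt{N/\log N}$. The total failure probability of the run is at most $N^{-2}+e^{-N}\le1/N$. This proves Theorem 1. □
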